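\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\Lag}{\mathcal L}

\title{\bf Model-Free Detection of Switching Attacks on Congested Freeway Traffic by an Arbitrarily Small Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramp meter can be attacked by corrupting the command that selects its control law. If only the outlet flux is measured, the attack may be mistaken for a change of driving pattern. We study this problem for the nonlinear Aw--Rascle--Zhang model with relaxation and without in-domain disturbances. We allow shocks, an unknown initial state, and unknown pressure laws that switch at unknown times, provided that the switches have a positive dwell time and the traffic stays uniformly congested. Without excitation, some denial-of-service attacks are invisible to every detector. We prove that a random dither of arbitrarily small amplitude at the meter removes this obstruction, if the sensor is honest and the adversary learns the dither only after some positive delay. From noise-free measurements, one algorithm that uses no traffic parameter almost surely recovers the exact entry time of every exiting vehicle, and hence the true inflow. Given the commanded inflow, it has no false alarms and detects every attack when the first affected vehicle leaves the segment. No detector can be earlier. This exact result uses a dither with arbitrarily fine time scales. It follows from a quantitative result for a single time scale, which tolerates small sensor noise and needs only a priori bounds on the road.
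\end{abstract}

\section{Introduction}

Ramp meters are often run by a supervisor, which decides what driving pattern, or \emph{mode}, prevails and tells the meter over a network which control law to use. An adversary who blocks or alters this command changes the number of vehicles admitted to the freeway. Ghosh and Roy \cite{GR} asked how such a switching attack can be detected from the flux at the far end of the segment when the mode is unknown. The difficulty is that the weather and the adversary act on the same measurement.

One law holds in every mode: vehicles are conserved. If we knew when the vehicle now leaving the segment had entered it, we could compare the outlet count with the commanded inlet count, and the difference would be the attack. But the entry time depends on the fundamental diagram, on its changes, and on every wave that the vehicle has crossed. In this work we show that, in congested Aw--Rascle--Zhang (ARZ) traffic \cite{AR,Zhang}, the entry time can be measured at the outlet without knowing any of these.

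\subsection{Related works}
The detector of \cite{GR} is a bank of backstepping observers, one for each mode in a known finite list, designed on the linearized ARZ model. Other model-based detectors for freeway traffic appear in \cite{RD,RSD,Men}, and an ARZ boundary observer is given in \cite{YGBK}. For entropy solutions, Li and Yu \cite{LY} solve linearly degenerate systems sideways from boundary data. Their method needs the flux function and data of small variation.

Adding a private random signal to an actuator is known as watermarking \cite{MS,SK}. It has mainly been used against sensor attacks, including for linear plants with unknown constant parameters \cite{Liu}. Das, Dey and Chatterjee \cite{DDC} give conditions for almost sure detection of malicious actuators from infinitely long state trajectories. A recent detector that uses no model structure is evaluated empirically in \cite{ANP}. In transportation, Dailey \cite{Dailey} and Petty et al.\ \cite{Petty} estimate travel times by matching flow fluctuations at two stations.

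We borrow private excitation and signal matching from these works. The principle that a random challenge cannot be answered early comes from distance-bounding protocols \cite{BC}. Our analysis uses the Lagrangian form of the ARZ model \cite{AKMR}, its variational formulation \cite{LK}, and classical arguments for one-sided estimates \cite{Oleinik,CS}. Marconi and Spinolo \cite{MSp} prove such an estimate for a nonlocal generalized ARZ model with a regular Lagrangian marker. Here the marker carries the dither, so the estimate has to be independent of its regularity.

\subsection{Research gap and contribution}
We know of no detection guarantee for a nonlinear second-order traffic model whose fundamental diagram is unknown and changes during the observation. Our contributions are as follows. The first three concern uniformly congested solutions with a positive dwell time between mode changes (Assumption~\ref{as:road}). The first two also need an honest sensor, a known commanded inflow, and an adversary who sees the dither with a delay (Assumption~\ref{as:delay}).
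\begin{enumerate}
\item With noise-free measurements, one dither of arbitrarily small amplitude and one algorithm work for all such roads. Almost surely they recover travel times and the true inflow exactly, and detect every attack at the earliest possible time (Theorem~\ref{th:exact}).
\item With a single-scale dither and small sensor noise, a finite bank of filters achieves a prescribed resolution with high probability (Theorem~\ref{th:finite}). The bounds do not depend on the feedback gains, the number of shocks, or how fast the adversary switches.
\item Both results rest on a structural property of the model. On suitable short intervals, the rate at which entry time advances is nearly a fixed smooth function of the outlet flux, however rough the inflow is (Lemma~\ref{le:clock}).
\item The dither cannot simply be omitted. Without it, a denial-of-service attack of any prescribed duration can be exactly masked by a mode change, even with three known modes and a known initial state (Theorem~\ref{th:passive}).
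\end{enumerate}
The detection theorems apply to congested solutions of any amplitude. We prove that such solutions exist when the data are small in amplitude, with no restriction on the variation of the inflow (Proposition~\ref{pr:exist}).

Section~\ref{sec:pf} sets up the problem. Section~\ref{sec:det} describes the detector and states its guarantees. Section~\ref{sec:case} constructs the masked attack, and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

\textbf{Notations}: Units are fixed throughout. The letter $C$ denotes constants that depend only on the number $\kappa$ of Assumption~\ref{as:road}. Signals are identified when they agree almost everywhere (a.e.), $\TV$ is the essential total variation, and inequalities between derivatives hold in the sense of distributions.

\section{Problem Framework}\label{sec:pf}

\subsection{Macroscopic traffic model with unknown modes}
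On $0<x<L$, $0<t<T$, the density $\rho$, velocity $v$ and flux $q=\rho v$ obey
\begin{align}
&\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=\rho\,\frac{v_f^\alpha-w}{\tau^\alpha},\qquad w=v+p^\alpha(\rho),\label{arz}\\
&q(0,t)=u(t),\qquad \rho(L,t)=\rho^\alpha,\qquad y(t)=q(L,t).\label{bc}
\end{align}
A mode $\alpha$ consists of a pressure law $p^\alpha$, a free-flow velocity $v_f^\alpha$, a relaxation time $\tau^\alpha$ and an outlet density $\rho^\alpha$. The mode is constant between times $0=T_0<T_1<\cdots$, and $(\rho,v)$ is carried unchanged across each $T_k$. By a \emph{road} we mean $L$ together with this mode signal. The choice $p^\alpha=v_f^\alpha(\rho/\rho_m)^\gamma$ gives the nonlinear model of \cite{GR} without its in-domain disturbances. We do not restrict the modes to a list or to a parametric family.

\begin{assumption}\label{as:road}
There are $\kappa\in(0,1)$ and a nondegenerate rectangle $K=[\underline\rho,\bar\rho]\times[\underline v,\bar v]\subset[\kappa,1/\kappa]^2$ such that $T_{k+1}-T_k\ge\kappa$ and, for every mode, $L,v_f^\alpha,\tau^\alpha\in[\kappa,1/\kappa]$, $\rho^\alpha\in[\underline\rho,\bar\rho]$, and
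\begin{equation}\label{class}
\|p^\alpha\|_{C^2}\le1/\kappa,\qquad (\rho p^\alpha)''\ge\kappa,\qquad \rho^2(p^\alpha)'\ge\bar\rho\,\bar v+\kappa\qquad\text{on }[\underline\rho,\bar\rho].
\end{equation}
\end{assumption}

The second inequality says that the fundamental diagram is strictly concave. The third is what we mean by uniform congestion. For example, the simulation parameters of \cite{GR}, with their uncertainty in $v_f$, satisfy Assumption~\ref{as:road} with $K=[0.11,0.13]\times[5,10]$ in SI units.

Since the inflow will be rough, we define solutions through vehicle trajectories. Given the initial state $(\rho_0,v_0)$, put
\[
N_0(t)=\int_0^tu,\qquad N_L(t)=-\int_0^L\rho_0+\int_0^ty,\qquad \Omega=\{(n,t):0<t<T,\ N_L(t)<n<N_0(t)\}.
\]
Vehicles are labeled by $n$ in order of entry, and $X(n,t)$ is the position of vehicle $n$.

\begin{definition}\label{def:sol}
A \emph{solution} consists of measurable $u,y$ with values in $[\underline\rho\,\underline v,\bar\rho\,\bar v]$ and a Lipschitz function $X$ on $\overline\Omega$. We require $X=0$ on $n=N_0(t)$ and $X=L$ on $n=N_L(t)$, that $(\rho,v):=(-1/X_n,X_t)$ lie in $K$ a.e., and the following.
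\begin{enumerate}
\item[(S1)] For each $\varsigma>0$, $v_t$ is bounded above on $\{n>N_L(t)+\varsigma\}$.
\item[(S2)] Along a.e.\ vehicle, $w_t=(v_f^\alpha-w)/\tau^\alpha$ between mode changes.
\item[(S3)] Along a.e.\ vehicle, $(\rho,v)$ is continuous at mode changes and takes the given values at $t=0$.
\item[(S4)] For a.e.\ vehicle, $\rho v=u$ at entry and $y=\rho^\alpha\bigl(w-p^\alpha(\rho^\alpha)\bigr)$ at exit.
\end{enumerate}
\end{definition}

From now on derivatives are taken in the variables $(n,t)$. Definition~\ref{def:sol} is the Lagrangian form of \eqref{arz}--\eqref{bc}. Condition (S1) is Oleinik's entropy condition: vehicles may brake abruptly, in shocks, but may not accelerate abruptly. It provides the traces in (S3) and (S4). None of our constants depends on the bound in (S1).

\begin{proposition}\label{pr:exist}
Fix $\kappa$, $K$, $T$ and an interior point $(\rho_*,v_*)$ of $K$. There is $\mu_0>0$ such that a solution exists whenever Assumption~\ref{as:road} holds, $\partial_xv_0$ is bounded above, $\|u-\rho_*v_*\|_\infty\le\mu_0$, and the initial state and all the equilibria $(\rho^\alpha,v_f^\alpha-p^\alpha(\rho^\alpha))$ are uniformly within $\mu_0$ of $(\rho_*,v_*)$.
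\end{proposition}

The proof is at the end of the appendix.

\subsection{Cyberattack policies}
The sensor reports $z$, where $|z-y|\le\eta$. The supervisor selects a metering law $U_\sigma$, and the meter adds a locally generated random dither $d$. The commanded and true inflows are
\begin{equation}\label{inflow}
u_c=q_s+U_\sigma+d,\qquad u=u_c+\delta,
\end{equation}
where $q_s$ is the mainline flux. A switching attack replaces $\sigma$ by $\tilde\sigma$, so that $\delta=U_{\tilde\sigma}-U_\sigma$. This covers denial of service (DoS), false commands and replayed commands. We allow any measurable $\delta$ compatible with the next assumption. The detector knows $z$, $d$ and $u_c$; as in \cite{GR}, this includes knowing $q_s$.

\begin{assumption}\label{as:delay}
The road, the initial state and the noise $z-y$ do not depend on the dither. For each realization of $d$, the traffic is a solution on $[0,T]$ that depends measurably on $d$. There is $\Delta>0$ such that, if two realizations of $d$ agree on $[0,t]$ with $t\ge0$, then the corresponding signals $a:=u-d$ agree on $[0,t+\Delta]\cap[0,T]$.
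\end{assumption}

Other randomness independent of $d$ is handled by conditioning on it. The adversary may know the road, the initial state, the detector and the measurements. It may also record the dither and replay it, with any amplitude, after the delay $\Delta$.

\section{Cyberattack Detection Scheme}\label{sec:det}

\subsection{The entry clock}
Let $E(t)$ be the exit time of the vehicle that enters at time $t$, with $E(t)=\infty$ if it has not left by time $T$. Define the \emph{entry clock} $e$ by $N_0(e(t))=\max\{N_L(t),0\}$. Thus $e=0$ up to time $E(0)$, and afterwards $e$ is the inverse of $E$. For $E(0)\le t'\le t$,
\begin{equation}\label{count}
\int_{t'}^ty=\int_{e(t')}^{e(t)}u,\qquad e'(t)=\frac{y(t)}{u(e(t))}\in[\kappa^4,\kappa^{-4}]\quad\text{a.e.}
\end{equation}
Travel times lie in $[\kappa^2,\kappa^{-2}]$, and $N_0-N_L\ge\kappa^2$. The detector estimates $e$. It relies on two properties of the traffic, both proved in the appendix.

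\begin{lemma}[Causality]\label{le:causal}
Under Assumption~\ref{as:road}, consider two solutions with the same road and initial state whose inflows agree on $[0,t^*]$. They have the same $E(t^*)$, and their outputs agree up to time $\min\{E(t^*),T\}$.
\end{lemma}

In particular, feedback is compatible with Assumption~\ref{as:delay}. Suppose that $a|_{[0,t]}$ is a function of $z|_{[0,t]}$ and $d|_{[0,t-\Delta]}$, with $\Delta\le\kappa^2$. Then Lemma~\ref{le:causal} gives the delay condition by induction in steps of length $\Delta$.

Given $C_0$, let $\mathcal F$ be the class of functions $f:[\kappa^2/2,2\kappa^{-2}]\to[1/C_0,C_0]$ such that $f$ and $f'$ are $C_0$-Lipschitz.

\begin{lemma}[Clock law]\label{le:clock}
There is $C_0=C_0(\kappa)$ such that the following holds for every solution under Assumption~\ref{as:road}. Let $0<\nu\le1$, and let $I\subset[0,e(T)]$ be an interval of length $\Lambda\le1$. There are an interval $I'\subset I$ of length at least $\nu\Lambda/C_0$ and a function $f\in\mathcal F$ such that
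\begin{equation}\label{clock}
|e'(t)-f(y(t))|\le\nu\qquad\text{for a.e. }t\in E(I').
\end{equation}
\end{lemma}

The length of $I'$ does not depend on how fast $u$ oscillates. The reason is that the two wave families treat oscillations differently. Oscillations of the inflow are stored in $w$ and travel with the vehicles, which damp them but do not smooth them. At the outlet they are reflected into $v$. On the way back upstream, the nonlinearity reduces them to bounded variation.

\subsection{Bank of filters and residual}
Fix an amplitude $\varepsilon$, a step $h$, a block length $\ell\in\mathbb N$ and a tolerance $\nu$. Let $\xi_0,\xi_1,\dots$ be independent uniform signs, and set
\begin{equation}\label{dither}
d(t)=\varepsilon\xi_k\qquad\text{for }kh\le t<(k+1)h.
\end{equation}
Block $b$ is the interval $[t_b,t_{b+1})$, where $t_b=b\ell h$. A bounded subset of $C^{1,1}$ on a compact interval has $\nu$-entropy $O(\nu^{-1/2})$ in the supremum norm \cite{KT}. We can therefore fix a $\nu$-net $\mathcal B\subset\mathcal F$ with
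\begin{equation}\label{entropy}
\log|\mathcal B|\le C\nu^{-1/2}.
\end{equation}

There is one filter for each $f\in\mathcal B$ and each starting time $s_0\in\{0,\nu\ell h,2\nu\ell h,\dots\}$. The filter runs the trial clock $\int f(z)$ and counts the vehicles between its ticks:
\begin{equation}\label{ticks}
\int_{s_0}^{s_i}f(z(t))\,dt=ih\quad(1\le i\le\ell),\qquad Q_i=\int_{s_i}^{s_{i+1}}z(t)\,dt\quad(0\le i<\ell).
\end{equation}
It \emph{recognizes} block $b$, at time $s_\ell$, if
\begin{equation}\label{test}
\sum_{i=0}^{\ell-1}\xi_{b\ell+i}\,Q_i\ge\tfrac12\varepsilon\ell h.
\end{equation}
The estimated entry clock is
\begin{equation}\label{ehat}
\hat e(t)=\max\{t_b:\ b\ge1,\ t_{b+1}\le t,\ \text{some filter has recognized block $b$ by time }t\},
\end{equation}
with $\hat e(t)=0$ if the set is empty. Old blocks may be recognized repeatedly, because feedback or the adversary can replay them. The maximum in \eqref{ehat} ignores these echoes.

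For $t'<t$ with $\hat e(t')>0$, the residual and threshold are
\begin{equation}\label{residual}
r(t',t)=\int_{t'}^tz-\int_{\hat e(t')}^{\hat e(t)}u_c,\qquad J(t',t)=\kappa^{-2}\Lambda+\eta\,(t-t'),
\end{equation}
where $\Lambda$ is given below. An alarm is raised at time $t$ if $|r(t',t)|>J(t',t)$ for some such $t'$.

\subsection{Analytic guarantees for detector performance}

\begin{theorem}[Finite resolution]\label{th:finite}
There is $C_1=C_1(\kappa)$ with the following property. Let $0<\varepsilon\le1$, and choose $\ell$, $\nu$ and $h$ so that
\begin{equation}\label{design}
\ell\ge C_1^2\varepsilon^{-5},\qquad \nu=\frac{\varepsilon}{C_1\ell},\qquad \Lambda:=\frac{C_1^2\ell^2h}{\varepsilon}\le1.
\end{equation}
Use the dither \eqref{dither}, and let Assumptions~\ref{as:road} and~\ref{as:delay} hold with $\Delta\ge h$ and $\eta\le\nu$. With probability at least $1-(T/h)^2\exp(-\varepsilon^2\ell/C_1)$,
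\begin{equation}\label{accuracy}
e(t)-\Lambda\le\hat e(t)\le e(t)\qquad\text{for all }t\in[0,T].
\end{equation}
On this event, if $0\le u_c\le\kappa^{-2}$, the detector has the following two properties.

\textbf{Robustness:} If $\delta=0$, there is no alarm.

\textbf{Sensitivity:} If $\Lambda<s<s'\le e(T)$ and $\bigl|\int_s^{s'}\delta\bigr|>2J(E(s),E(s'))$, there is an alarm at time $E(s')$.
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

For fixed $\kappa$, $\varepsilon$ and $T$, take $\ell$ to be a large multiple of $\log(1/h)$. The resolution $\Lambda$ is then of order $h\log^2(1/h)$, and the failure probability is smaller than any prescribed power of $h$. Superposing such dithers removes both the error and the need to know $\kappa$.

\begin{theorem}[Exact detection at the earliest time]\label{th:exact}
For every $\bar\varepsilon>0$ there are a random dither with $|d|\le\bar\varepsilon$ and a causal estimator $\hat e$, whose construction depends only on $\bar\varepsilon$, with the following property. Let Assumptions~\ref{as:road} and~\ref{as:delay} hold for some $\kappa$, $\Delta$ and $T$, and let $z=y$. Then almost surely:
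\begin{enumerate}
\item[(i)] $\hat e=e$ on $[0,T]$. In particular, $y$ and the dither signs up to time $t$ determine $u$ on $[0,e(t)]$.
\item[(ii)] For all $t\le T$,
\[
r(t):=\int_{\{s\le t:\ \hat e(s)>0\}}y(s)\,ds-\int_0^{\hat e(t)}u_c=\int_0^{e(t)}\delta.
\]
Hence $r=0$ if there is no attack. If an attack begins at $t_{\mathrm a}=\inf\{t:\int_0^t\delta\ne0\}<e(T)$, then $\inf\{t:r(t)\ne0\}=E(t_{\mathrm a})$.
\end{enumerate}
The time $E(t_{\mathrm a})$ is optimal even for a detector that knows the road and the initial state: every attack-free continuation of the run after $t_{\mathrm a}$ has the same output up to $E(t_{\mathrm a})$.
\end{theorem}

\begin{proof}
For $j\ge1$ let $\kappa_j=1/(j+1)$, $\varepsilon_j=2^{-j}\min\{\bar\varepsilon,1\}$ and $h_j=\ell_j^{-3}$. Choose $\ell_j$ so large that \eqref{design} holds for $\kappa_j$ with $\Lambda_j\le1/j$, and that
\[
h_j^{-2}\exp\bigl(-\varepsilon_j^2\ell_j/C_1(\kappa_j)\bigr)\le2^{-j}.
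\]
Let $d_j$ be independent dithers \eqref{dither} with these parameters, and let $\hat e_j$ be the corresponding estimators \eqref{ehat}. To make $\hat e_j$ defined for all signals, extend each $f$ by constants outside its domain. Put $d=\sum_jd_j$ and $\hat e=\limsup_j\hat e_j$.

For large $j$ we have $\kappa_j\le\kappa$ and $h_j\le\Delta$, so Assumption~\ref{as:road} holds with $\kappa_j$. Conditionally on $(d_i)_{i\ne j}$, Assumption~\ref{as:delay} holds for the dither $d_j$, because $u-d_j=a+\sum_{i\ne j}d_i$. By Theorem~\ref{th:finite}, $\sup_{[0,T]}|\hat e_j-e|\le1/j$ except on an event of probability at most $T^22^{-j}$. The Borel--Cantelli lemma gives $\hat e=e$ almost surely. The rest of (i) and (ii) follows from \eqref{count} and \eqref{inflow}. The last assertion is Lemma~\ref{le:causal}.
\end{proof}

\section{Case Study: A DoS Attack Masked by a Mode Change}\label{sec:case}

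We now show, with explicit solutions, that no analogue of Theorem~\ref{th:exact} holds for $d=0$.

\begin{theorem}\label{th:passive}
Fix positive numbers $L,\rho_1,v_1,t_*$ and $D$. There are three modes with linear pressure laws, two constant metering rates, and two undithered solutions under Assumption~\ref{as:road} with the following properties. Both start from the equilibrium $(\rho_1,v_1)$ in the same mode, and both change mode once, at $t_*$. They have the same command $\sigma$ and the same output $y$ for all time. The first is free of attack. In the second, a switching command is blocked for a time $D$.
\end{theorem}

\begin{proof}
Choose $c_2>c_3>0$ with $L/c_3-L/c_2=D$. Let $q_1=\rho_1v_1$ and $q_2=q_1-\mu$, with $\mu>0$ small. For $i=2,3$ define mode $i$ by
\[
\rho^i=\rho_1+\mu/c_i,\qquad p^i(\rho)=(v_1+c_i)\,\rho/\rho^i,\qquad v_f^i=v_1+p^i(\rho_1),
\]
with any relaxation time; here $i$ is a superscript. Mode 1 is mode 2 with outlet density $\rho_1$. As $\mu\to0$, the quantity $\rho_1^2(p^i)'$ tends to $\rho_1(v_1+c_i)>\rho_1v_1$. So Assumption~\ref{as:road} holds on a small rectangle around $(\rho_1,v_1)$, uniformly for small $\mu$.

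A direct computation gives $\rho^i(v_f^i-p^i(\rho^i))=q_2$. Thus $(\rho_1,v_1)$ and $(\rho^i,q_2/\rho^i)$ both have $w=v_f^i$. If the mode changes from 1 to $i$ at $t_*$, a braking shock between these two states leaves the outlet with speed $(q_2-q_1)/(\rho^i-\rho_1)=-c_i$. This is a solution for all time if the inflow drops from $q_1$ to $q_2$ at $t_*+L/c_i$. For both values of $i$, the output is $q_1$ before $t_*$ and $q_2$ afterwards.

Let the supervisor command the drop at $t_*+L/c_2$. For $i=2$ the command is obeyed. For $i=3$ it is blocked for the time $D$.
\end{proof}

Any detector therefore either misses the attack in the second run or raises a false alarm in the first. For a numerical instance in SI units, take $L=1000$, $(\rho_1,v_1)=(0.12,7.5)$, $c_2=16.5$, $c_3=5.5$ and $\mu=0.132$, with $K=[0.12,0.144]\times[16/3,7.5]$. The command is blocked for about 121 seconds, and 16 extra vehicles enter unnoticed.

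Now add the dither of Theorem~\ref{th:exact} to both inflows, and fix a horizon $T>t_*+L/c_2+\kappa^{-2}$. For sufficiently small $\mu$ and $\bar\varepsilon$, the solutions exist by Proposition~\ref{pr:exist}. Almost surely the first run then raises no alarm, and the second raises one when the first vehicle admitted under the attack leaves.

\section{Conclusion}\label{sec:con}
In uniformly congested ARZ traffic, the outlet flux alone cannot always distinguish a switching attack from a change of driving pattern. With an arbitrarily small dither that the adversary sees late, it can, and the mode never has to be identified. The noise-free detection time is then the best that any detector can achieve.

These are results about the continuum model. The constants are not optimized, and the time scales used may be much shorter than a vehicle headway, so we make no claim about field performance. Sensor attacks, in-domain disturbances and transitions between congested and free flow are not covered.

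\section*{Appendix}

\subsection*{Variational formula and one-sided estimate}
We work in one mode interval and drop $\alpha$ from $p$, $v_f$ and $\tau$. We shift time and labels so that the interval starts at $t=0$ and $N_0(0)=0$. Let $t_{\rm in}(n)$ be the entry time of vehicle $n$, with $t_{\rm in}=0$ for $n\le0$, and let $t_{\rm out}(n)$ be its exit time. Put $\omega(n)=w(n,t_{\rm in}(n))$ and $\vin(n)=v(n,t_{\rm in}(n)+)$. By (S2) and (S4),
\begin{align}
w(n,t)&=v_f+(\omega(n)-v_f)\exp\bigl(-(t-t_{\rm in}(n))/\tau\bigr),\label{marker}\\
\omega&=\vin+p\bigl(u(t_{\rm in})/\vin\bigr)\quad\text{for }n>0,\label{inlet}\\
1/t_{\rm out}'&=\rho^\alpha\bigl(w(n,t_{\rm out})-p(\rho^\alpha)\bigr).\label{outlet}
\end{align}
So $|w|+|w_t|+|w_{tt}|\le C$, although $w$ is only measurable in $n$.

On $\mathcal Z=[-p(\bar\rho),-p(\underline\rho)]$ define $G$ by $G(-p(\rho))=1/\rho$. Then $G'=1/(\rho^2p')$, and \eqref{class} gives $1/C\le G''\le C$. Writing $G'(\mathcal Z)=[g_-,g_+]$, we also get
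\begin{equation}\label{gap}
g_-\ge1/C,\qquad 1/(\bar\rho\,\bar v)-g_+\ge1/C.
\end{equation}
Let $G^*(g)=\max_{\zeta\in\mathcal Z}(\zeta g-G(\zeta))$ for $g\in\mathbb R$. This function is convex and has a $C$-Lipschitz derivative. Extend $G$ to $\mathbb R$ as a $C^1$ function that is affine on each side of $\mathcal Z$, so that $G(\zeta)=\max_{g\in[g_-,g_+]}(\zeta g-G^*(g))$. Every solution satisfies
\begin{equation}\label{hj}
X_n+G(X_t-w)=0,\qquad X_t-w\in\mathcal Z\qquad\text{a.e. in }\Omega.
\end{equation}

Let $\Gamma$ be the union of the initial segment $t=0$ and the outlet curve $n=N_L(t)$. It is the zero set of $H(n,t)=\min\{t,\,n-N_L(t)\}$. A \emph{path} is a Lipschitz curve $t=\gamma(m)$ with $\dot\gamma\in[g_-,g_+]$. By \eqref{gap}, a path traced backward from a point of $\Omega$ moves away from the inlet curve, and $H$ decreases along it at a rate between $1/C$ and $C$. Hence it stays in $\Omega$ until it reaches $\Gamma$.

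With $\Lag(m,t,g)=w(m,t)g+G^*(g)$, consider the formula
\begin{equation}\label{lax}
X(n,t)=\min_\gamma\Bigl\{X(m_0,\gamma(m_0))+\int_{m_0}^n\Lag(m,\gamma,\dot\gamma)\,dm\Bigr\},
\end{equation}
where $\gamma$ ranges over paths from a point $(m_0,\gamma(m_0))\in\Gamma$ to $(n,t)$. Paths form a compact family, and $\Lag$ is continuous in $t$ and convex in $g$. So the minimum is attained and is lower semicontinuous in $(n,t)$.

\begin{lemma}\label{le:lax}
Let $w$ be given by \eqref{marker} with $|\omega|\le C$, and let $X$ be a Lipschitz function satisfying \eqref{hj}.
\begin{enumerate}
\item[(a)] If $X_{tt}$ is locally bounded above in $\Omega$, then \eqref{lax} holds.
\item[(b)] If \eqref{lax} holds, then $X_{tt}\le C/\min\{1,H\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=X_t-w$. A superscript $\lambda$ denotes mollification in $t$ only, at scale $\lambda$. Along any Lipschitz curve in $\Omega$,
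\begin{equation}\label{along}
\frac d{dm}X^\lambda(m,\gamma(m))=w^\lambda\dot\gamma+\zeta^\lambda\dot\gamma-(G(\zeta))^\lambda\le w^\lambda\dot\gamma+G^*(\dot\gamma).
\end{equation}
Letting $\lambda\to0$, we obtain, with no restriction on the slope,
\begin{equation}\label{sub}
X(n,\gamma(n))-X(m,\gamma(m))\le\int_m^n\Lag(\cdot,\gamma,\dot\gamma).
\end{equation}

(a) Inequality \eqref{sub} gives ``$\le$'' in \eqref{lax}. For the converse, fix $n$, a compact interval of $t$ with $(n,t)\in\Omega$, and a small $\varsigma>0$. Solve $\dot\gamma=G'(\zeta^\lambda(m,\gamma))$ backward from $(n,t)$ until $H=\varsigma$. These paths stay in a compact subset of $\Omega$ that does not depend on $\lambda$.

Along them, the two sides of \eqref{along} differ by $R_\lambda=(G(\zeta))^\lambda-G(\zeta^\lambda)$, which tends to zero in $L^1_{\rm loc}$. The $t$-derivative of the vector field is bounded above uniformly in $\lambda$. Hence $\partial\gamma(m)/\partial t$ has a positive lower bound that is uniform in $\lambda$. A change of variables now shows that $\int R_\lambda(m,\gamma(m))\,dm\to0$ in $L^1(dt)$.

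Continuing each path to $\Gamma$ adds an error $O(\varsigma)$. Letting $\lambda\to0$ and then $\varsigma\to0$ proves ``$\ge$'' for a.e.\ $t$. Lower semicontinuity extends it to every $t$.

(b) Let $\gamma$ be a minimizer for $(n,t)$. It lies in $\Omega$ on $[n-l,n]$, where $l=\min\{1,H(n,t)\}/C$, and \eqref{sub} is an equality there. For small $\theta$, apply \eqref{sub} to the curves $\gamma(m)\pm\theta(m-n+l)/l$. The second derivatives of $\Lag$ in $(t,g)$ are bounded for bounded $g$, so
\[
X(n,t+\theta)+X(n,t-\theta)-2X(n,t)\le Cl(\theta^2+\theta^2/l^2)\le C\theta^2/l.\qedhere
\]
\end{proof}

A bound on $v_t$ also controls $v$ across vehicles. If $v_t\le A$ on an open set, with $A\ge1$, then differentiating \eqref{hj} gives there
\begin{equation}\label{across}
v_n=-\partial_tG(v-w)\ge-CA,\qquad
\partial_n\bigl[v(n,t_{\rm in}(n)+\theta)\bigr]=\partial_\theta\bigl[t_{\rm in}'v-G(v-w)\bigr]\le CA.
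\end{equation}
The second identity is written in the variables $(n,\theta)$, for $n>0$. Both inequalities hold because $G$ and $\zeta\mapsto t_{\rm in}'\zeta-G(\zeta)$ are increasing and $C$-Lipschitz. For the latter function this follows from $t_{\rm in}'=1/u$ and \eqref{gap}.

\subsection*{Proof of Lemma~\ref{le:causal}}
We first estimate how the inlet velocity depends on the marker.

\begin{lemma}\label{le:trace}
Let $n_0\ge0$ and $S=\{(n,t):n>n_0,\ t_{\rm in}(n)<t<t^\dagger\}$. Let $X,\tilde X$ be Lipschitz functions satisfying \eqref{hj} in $S$, with the same $t_{\rm in}$ and with markers given by $\omega,\tilde\omega$. Assume that they agree on $n=n_0$ and that $v_t,\tilde v_t$ are bounded above in $S$. Then
\[
\int|\vin-\tilde v_{\rm in}|\,dn\le C\Bigl(t^\dagger-t_{\rm in}(n_0)+\esssup_n\TV\tilde v(n,\cdot)\Bigr)\int|\omega-\tilde\omega|\,dn.
\]
The integrals are over $(n_0,N_0(t^\dagger))$, and the variation is taken within $S$.
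\end{lemma}

\begin{proof}
The difference $Z=X-\tilde X$ solves $Z_n+\beta Z_t=F$, where
\[
\beta=\int_0^1G'\bigl(sv+(1-s)\tilde v-w\bigr)\,ds\in[g_-,g_+],\qquad F=G(\tilde v-\tilde w)-G(\tilde v-w).
\]
Here $\beta_t$ is bounded above. Since $G'$ is Lipschitz, \eqref{marker} gives
\begin{equation}\label{tvF}
\TV F(n,\cdot)\le C|\omega-\tilde\omega|(n)\,\bigl(t^\dagger-t_{\rm in}(n_0)+\TV\tilde v(n,\cdot)\bigr).
\end{equation}

For $\lambda<\varsigma$, solve $Y_n+\beta^\lambda Y_t=F^\lambda$ with $Y(n_0,\cdot)=0$ on $\{n>n_0,\ t_{\rm in}(n)+\varsigma<t<t^\dagger-\varsigma\}$. By \eqref{gap}, characteristics leave this set through both lateral sides. Therefore
\[
\frac d{dn}\int|Z-Y|\,dt\le\sup(\beta^\lambda_t)\int|Z-Y|\,dt+\int|(\beta^\lambda-\beta)Z_t+F-F^\lambda|\,dt,
\]
and $Y\to Z$ in $L^1$ as $\lambda\to0$.

Moreover $|Y_t|_n+(\beta^\lambda|Y_t|)_t\le|F^\lambda_t|$. Integrate this over the part of the set where $t>t_{\rm in}(n)+\theta$, with $\varsigma<\theta<2\varsigma$. Since $t_{\rm in}'-\beta^\lambda\ge1/C$, we get
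\[
\int_{n_0}^{N_0(t^\dagger-3\varsigma)}|Y_t(n,t_{\rm in}(n)+\theta)|\,dn\le C\int\TV F(n,\cdot)\,dn.
\]
Average over $\theta$ and let $\lambda\to0$. By lower semicontinuity, the averaged inequality holds with $Z_t=v-\tilde v$ in place of $Y_t$. Now let $\varsigma\to0$ and use \eqref{tvF}.
\end{proof}

To prove Lemma~\ref{le:causal}, let $n^*=N_0(t^*)$. We show that the two solutions coincide for labels $n\le n^*$. By induction and (S3), it suffices to treat one mode interval at whose start they coincide for these labels.

Let $n_0\le n^*$ be the largest label in this mode interval such that $\omega=\tilde\omega$ a.e.\ below $n_0$. Equation \eqref{outlet} is an ordinary differential equation that is Lipschitz in $t_{\rm out}$, so the outlet curves agree for $n\le n_0$. Formula \eqref{lax} for $X(n,t)$ involves only labels below $n$. Hence $X=\tilde X$ for $n\le n_0$ by Lemma~\ref{le:lax}(a).

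We are done unless $n_0<n^*$ and further vehicles enter after $n_0$ during this mode interval. In that case $n_0\ge0$, and we apply Lemma~\ref{le:trace} with $t^\dagger$ slightly larger than $t_{\rm in}(n_0)$. By (S1) and \eqref{across}, there is $A$ such that the bounded function
\[
\tilde v(n,t_{\rm in}(n)+\theta)-A(n+\theta)
\]
is nonincreasing in both $n$ and $\theta$. It therefore has an essential limit as $n\downarrow n_0$ and $\theta\downarrow0$. So the oscillation of $\tilde v$ on $S$ tends to zero as $t^\dagger\downarrow t_{\rm in}(n_0)$. Because $\tilde v_t\le A$, so does $\esssup_n\TV\tilde v(n,\cdot)$.

On the other hand, \eqref{inlet} gives $|\omega-\tilde\omega|\le C|\vin-\tilde v_{\rm in}|$. For $t^\dagger$ close to $t_{\rm in}(n_0)$ we conclude that $\int|\omega-\tilde\omega|\le\frac12\int|\omega-\tilde\omega|$ on $(n_0,N_0(t^\dagger))$. This contradicts the choice of $n_0$. Thus the outlet curves agree for $n\le n^*$, which is the assertion. \hfill$\blacksquare$

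\subsection*{Proof of Lemma~\ref{le:clock}}
We return to unshifted times and labels, so $t_{\rm in}$ and $t_{\rm out}$ are the actual entry and exit times.

\textbf{Step I: avoiding mode changes.} At most $C$ points $t\in I$ are such that $t$ or $E(t)$ is one of the $T_k$. They cut $I$ into at most $C$ pieces. Let $I_1$ be the middle third of the longest piece. Then $|I_1|\ge\Lambda/C$, and by \eqref{count} both $I_1$ and $E(I_1)$ are at distance at least $\Lambda/C$ from every $T_k$. All vehicles $n\in N_0(I_1)$ meet the same mode changes $T_{k+1},\dots,T_{k'}$ during their trips. There are at most $C$ of these, and possibly none. Put
\[
\pi(n)=\bigl(t_{\rm in}(n),\,t_{\rm out}(n),\,\vin(n),\,v(n,T_{k+1}),\dots,v(n,T_{k'})\bigr).
\]

\textbf{Step II: $\pi$ has bounded variation.} Just after these vehicles enter, and just before each $T_j$ on their trips, the function $H$ of the current mode interval is at least $\Lambda/C$. For the second claim, note that $T_j-T_{j-1}\ge\kappa$ and
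\[
n-N_L(T_j)=\int_{T_j}^{t_{\rm out}(n)}y\ge\Lambda/C.
\]
By Lemma~\ref{le:lax}, $v_t\le C/\Lambda$ in these regions. Passing to traces in \eqref{across} gives
\[
\partial_n\vin\le C/\Lambda,\qquad \partial_nv(n,T_j)\ge-C/\Lambda.
\]
These functions are bounded, and $N_0(I_1)$ has length at most $C\Lambda$. The functions $t_{\rm in}$ and $t_{\rm out}$ are $C$-Lipschitz. Hence $\TV\pi\le C$ on $N_0(I_1)$.

\textbf{Step III: from exit flux to entry flux.} For this step, extend each pressure law to a $C^1$ function on $\mathbb R$ that is affine outside $[\underline\rho,\bar\rho]$. It is then bi-Lipschitz with a Lipschitz derivative. Follow vehicle $n$ backward from the outlet, using (S2)--(S4):
\begin{itemize}
\item at exit, $w=y/\rho^\alpha+p^\alpha(\rho^\alpha)$;
\item going back a time $s$ within a mode replaces $w$ by $v_f^\alpha+(w-v_f^\alpha)\exp(s/\tau^\alpha)$;
\item going back across $T_j$ replaces $w$ by $v_j+p^-\bigl((p^+)^{-1}(w-v_j)\bigr)$, where $v_j=v(n,T_j)$ and $p^-,p^+$ are the pressure laws before and after $T_j$;
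\item at entry, $u=\vin\,(p^\alpha)^{-1}(w-\vin)$.
\end{itemize}
Composing these maps gives $u(t_{\rm in}(n))=\Psi\bigl(y(t_{\rm out}(n));\pi(n)\bigr)$ for a.e.\ $n$. There are at most $C$ maps. So, for $y\in[\kappa^2/2,2\kappa^{-2}]$, the function $\Psi$ is $C$-Lipschitz in $\pi$ and has $C^{1,1}$ norm at most $C$ in $y$.

Fix a smooth $\chi:\mathbb R\to[\kappa^2/2,2\kappa^{-2}]$ with bounded derivatives that is the identity on $[\kappa^2,\kappa^{-2}]$. Set $f(y;\pi)=y/\chi(\Psi(y;\pi))$. For large $C_0$, each $f(\cdot;\pi(n))$ belongs to $\mathcal F$. The function $f$ is $C$-Lipschitz in $\pi$, and \eqref{count} gives
\[
e'(t)=f\bigl(y(t);\pi(N_L(t))\bigr)\qquad\text{for a.e. }t\in E(I_1).
\]

\textbf{Step IV: freezing $\pi$.} Divide $I_1$ into $\lceil C'/\nu\rceil$ equal intervals. By Step II, on one of them, say $I'$, the essential oscillation of $\pi\circ N_0$ is at most $C\nu/C'$. Freezing $\pi$ at one of its essential values there gives \eqref{clock}, once $C'=C'(\kappa)$ is large. \hfill$\blacksquare$

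\subsection*{Proof of Theorem~\ref{th:finite}}
The constants $C$ below do not depend on $C_1$, which is taken large at the end. In particular $\nu\le\kappa^2/2$, so $z$ lies in the domain of every $f\in\mathcal F$, and $0\le Q_i\le Ch$. We use the Azuma--Hoeffding inequality \cite{Azuma} in this form: if $|P_i|\le Ch$ and $P_i$ depends only on signs before $\xi_{b\ell+i}$, then for either choice of sign
\begin{equation}\label{azuma}
\mathbb P\Bigl(\pm\sum_{i=0}^{\ell-1}\xi_{b\ell+i}P_i\ge\tfrac14\varepsilon\ell h\Bigr)\le\exp(-\varepsilon^2\ell/C).
\end{equation}
Only blocks with $t_{b+1}\le T$ matter. If $T<h$, then $\hat e=0$ and $e\le\Lambda$, so we assume $T\ge h$.

\textbf{Step I: no block is recognized early.} Fix a block $b$ and a filter, and condition on the signs before block $b$. By Assumption~\ref{as:delay}, this fixes $u$ on $[0,t_b]$. By Lemma~\ref{le:causal}, it fixes the time $\min\{E(t_b),T\}$ and the signal $z$ up to that time. It therefore determines whether the filter finishes by that time and, if so, all the $Q_i$. By \eqref{azuma}, the filter recognizes block $b$ by that time with probability at most $\exp(-\varepsilon^2\ell/C)$.

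\textbf{Step II: no block is erased.} Let $I_k=[kh,(k+1)h)$. Since $\Delta\ge h$, the integral $\int_{I_k}a$ depends only on signs before $\xi_k$. Its absolute value is at most $Ch$. By \eqref{azuma}, except with probability $\exp(-\varepsilon^2\ell/C)$,
\begin{equation}\label{alive}
\sum_{k=b\ell}^{b\ell+\ell-1}\xi_k\int_{I_k}u=\varepsilon\ell h+\sum_{k=b\ell}^{b\ell+\ell-1}\xi_k\int_{I_k}a\ge\tfrac34\varepsilon\ell h.
\end{equation}

\textbf{Step III: union bound.} There are at most $T/h$ blocks and at most $2C_1T/(\varepsilon h)$ starting times. By \eqref{entropy} and \eqref{design},
\[
\log|\mathcal B|\le C(C_1\ell/\varepsilon)^{1/2}\le CC_1^{-1/2}\varepsilon^2\ell.
\]
The exceptional events of Steps I and II thus have total probability at most
\[
(T/h)^2\,(4C_1/\varepsilon)\exp\bigl((CC_1^{-1/2}-1/C)\,\varepsilon^2\ell\bigr).
\]
Since $\varepsilon^2\ell\ge C_1^2\varepsilon^{-3}$, this is at most $(T/h)^2\exp(-\varepsilon^2\ell/C_1)$ for large $C_1$. From now on we exclude these events. If $\hat e(t)=t_b>0$, then $t>E(t_b)$ by Step I, so $e(t)>t_b$. This is the upper bound in \eqref{accuracy}.

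\textbf{Step IV: a recent block is recognized.} For the lower bound we may assume $e(t)>\Lambda$. Apply Lemma~\ref{le:clock} to $I=[e(t)-\Lambda,e(t)]$. Since $\nu\Lambda=C_1\ell h$, the interval $I'$ contains $[t_b,t_{b+2}]$ for some $b\ge1$. Replace the function in \eqref{clock} by a nearest $f\in\mathcal B$, and replace $y$ by $z$. Then $|e'-f(z)|\le C\nu$ a.e.\ on $[E(t_b),E(t_{b+2})]$, an interval of length comparable to $\ell h$.

Let $s_0$ be the first starting time not before $E(t_b)$. For $s_0\le s\le E(t_{b+2})$,
\[
\Bigl|e(s)-t_b-\int_{s_0}^sf(z)\Bigr|\le C\nu\ell h=C\varepsilon h/C_1.
\]
At $s=E(t_{b+2})$ the integral exceeds $\ell h$. So the filter $(f,s_0)$ finishes before $E(t_{b+2})\le t$, and its ticks satisfy $|e(s_i)-t_b-ih|\le C\varepsilon h/C_1$. By \eqref{count},
\[
\Bigl|Q_i-\int_{I_{b\ell+i}}u\Bigr|\le C\varepsilon h/C_1+C\eta h\le\tfrac14\varepsilon h.
\]
Together with \eqref{alive}, this gives \eqref{test}. As $t_{b+1}\le e(t)\le t$, we obtain $\hat e(t)\ge t_b\ge e(t)-\Lambda$.

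\textbf{Step V: robustness and sensitivity.} If $\hat e(t')>0$, then $t'>E(0)$, and \eqref{count} yields
\[
r(t',t)-\int_{e(t')}^{e(t)}\delta=\int_{t'}^t(z-y)+\int_{\hat e(t)}^{e(t)}u_c-\int_{\hat e(t')}^{e(t')}u_c.
\]
The last two integrals both lie in $[0,\kappa^{-2}\Lambda]$, so the right side has absolute value at most $J(t',t)$. This proves robustness. For sensitivity, take $t'=E(s)$ and $t=E(s')$, and note that $\hat e(t')\ge s-\Lambda>0$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{pr:exist}}
We use the shifted notation for one mode, and now write $(\rho_*,v_*)$ for the equilibrium of that mode. Let $X_0=X(\cdot,0)$, defined on $[-M,0]$. Assume that the state at $t=0$ and the inflow are within a small $\mu$ of their equilibrium values, and that $\partial_nv_0$ is bounded below away from $n=-M$.

We construct a solution within $C\mu$ of equilibrium on any interval $[0,T']$ with $T'\le1/C$. By \eqref{across}, its final state satisfies the same hypotheses with $C\mu$ in place of $\mu$. A mode change moves the equilibrium by at most $2\mu_0$. At most $C(T+1)$ such steps cover $[0,T]$, so the proposition follows for small $\mu_0$.

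\textbf{Step I: a trial marker.} For $n<0$ set $\omega=v_0+p(\rho_0)=v_f+O(\mu)$. Equation \eqref{outlet} then determines the outlet curve, with $y=\rho_*v_*+O(\mu)$ and $N_L(T')<-M/2$. For $n>0$ take any $\omega$ in
\[
\mathcal W=\{\omega\in L^1(0,N_0(T')):|\omega-v_f|\le B\mu\},
\]
where $B\ge1$ is chosen below. Define $X$ by \eqref{lax}, with the values $X_0$ and $L$ on the two parts of $\Gamma$.

\textbf{Step II: bounds on $v$.} Let $v_\pm=v_*\pm C_2\mu$, with $C_2$ large and independent of $B$. Wherever $X_0(n)$, respectively $t_{\rm out}(n)$, is defined, we claim that
\begin{equation}\label{barrier}
v_-t\le X-X_0\le v_+t,\qquad v_-(t_{\rm out}-t)\le L-X\le v_+(t_{\rm out}-t).
\end{equation}
On $\Gamma$ these reduce to $v_-t_{\rm out}\le L-X_0\le v_+t_{\rm out}$, which holds because $y/\rho_0=v_*+O(\mu)$. By \eqref{gap}, the expression $Y_n+G(Y_t-w)$ is nonnegative for $Y=X_0+v_+t$ and $Y=L-v_-(t_{\rm out}-t)$. It is nonpositive when $v_+$ and $v_-$ are exchanged. In the first case, integrating along $\dot\gamma=G'(Y_t-w)$ gives $X\le Y$. In the second, integrating along every path gives $X\ge Y$. This proves \eqref{barrier}.

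To compare $X(n,t)$ with $X(n,t+\theta)$, take a minimizer for one of the two points and translate it to pass through the other. Follow both paths backward until the lower one reaches $t=0$ or the upper one reaches the outlet. There, by \eqref{barrier}, the values of $X$ differ by an amount in $[v_-\theta,v_+\theta]$. The costs of the two paths differ by at most $CB\mu T'\theta$. Doing this for each of the two minimizers gives
\[
|X_t-v_*|\le(C_2+1)\mu\qquad\text{if }CBT'\le1.
\]
For small $\mu$ it follows that $X_t-w\in\mathcal Z$. Since $X$ also changes at a bounded rate along minimizers, it is Lipschitz.

Now take a point of differentiability of $X$ at which $n$ is a Lebesgue point of $\omega$. Short straight paths give $X_n+gX_t\le\Lag(n,t,g)$ for all $g\in[g_-,g_+]$. A minimizer and Jensen's inequality give equality for some $g$. Hence \eqref{hj} holds.

\textbf{Step III: condition (S1).} Lemma~\ref{le:lax}(b) gives (S1) except near $t=0$. Near $t=0$ and away from the outlet, a minimizer $\gamma$ for $(n,t)$ starts at a point $(m,0)$ near which $\partial_nv_0\ge-A$. For times at most $\theta$ and for $g\in[g_-,g_+]$,
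\begin{equation}\label{young}
\Lag\ge X_0'+v_0g-C\theta,\qquad\text{with equality up to $O(\theta)$ if }g=G'(v_0-\omega).
\end{equation}
Let $\gamma(m')=\theta$. Use the path $\gamma+\theta$ from $(m,\theta)$ and the path $\gamma-\theta$ from $(m',0)$. This bounds the second difference $X(n,t+\theta)+X(n,t-\theta)-2X(n,t)$ by
\[
\bigl[X(m,\theta)-X_0(m)\bigr]+\Bigl[X_0(m')-X_0(m)-\int_m^{m'}\Lag(\cdot,\gamma,\dot\gamma)\Bigr]+C\theta^2.
\]
By the equality case of \eqref{young}, the first bracket is at most $\theta\esssup_{(m-C\theta,m)}v_0+C\theta^2$. By the inequality, the second is at most $-\theta\essinf_{(m,m')}v_0+C\theta^2$. The total is at most $C(1+A)\theta^2$. So (S1) holds uniformly for $\omega\in\mathcal W$.

\textbf{Step IV: the inlet condition.} Define $\mathcal T\omega=\vin+p(u(t_{\rm in})/\vin)$. By Step II, $|\mathcal T\omega-v_f|\le C(C_2+1)\mu$. We take $B=C(C_2+1)$ and then $T'$ small, so that $\mathcal T$ maps $\mathcal W$ into itself.

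By Step III and \eqref{across}, the traces $\vin$ have uniformly bounded variation. Hence $\mathcal T\mathcal W$ is precompact in $L^1$. By Lemma~\ref{le:trace} with $n_0=0$, the map $\mathcal T$ is continuous. Schauder's theorem gives a fixed point. For it, \eqref{inlet} holds, and
\[
\frac d{dn}X(n,t_{\rm in}(n))=\frac{\vin}{u(t_{\rm in})}-G(\vin-\omega)=0,
\]
so $X=0$ on the inlet curve. Finally, $X_n(\cdot,t)$ converges weakly to $X_0'$ as $t\downarrow0$. By \eqref{hj} this gives $G(v(n,0+)-\omega)=G(v_0-\omega)$, so the initial state is attained. \hfill$\blacksquare$

\end{document}
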